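\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathbb{R}^e\!/\mathbb{R}\mathbf{1}}
\DeclareMathOperator{\tconv}{tconv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{Hit and Run Sampling from Every Tropically Convex Body\\
in Polylogarithmically Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a Hit and Run (HAR) sampler that converges to the uniform distribution on every compact tropically convex set of positive volume in $\T$. For fixed $e$ it needs $O(\kappa^{e-2})$ steps from any initial point, where $\kappa$ is the logarithmic aspect ratio of the set, and on a tropical polytope a step takes time nearly linear in the number of vertices. The exponent $e-2$ is sharp for this sampler. Under the randomized Exponential Time Hypothesis, no sampler that is polynomial in the number of vertices has an exponent $o(e)$. We also obtain a polynomial bound for polytropes that does not depend on their shape, and an exact sampler for tropical polytopes of any dimension with integer vertices.
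\end{abstract}

\section{Introduction}

A Hit and Run (HAR) sampler is a Markov chain that draws a chord through its current point and then moves to a random point of that chord. Its behavior on classically convex bodies is well understood.

In 1984, Smith proved that HAR converges to the uniform distribution \cite{Smith}. In 2006, Lov\'asz and Vempala showed that it mixes in polynomial time from an interior point of a convex body \cite{LV}. In 2026, Kook and Vempala bounded the spectral gaps of HAR and of its coordinate version by the Poincar\'e constant \cite{KV}.

These bounds do not cover tropical polytopes, which are usually not classically convex. In 2017, Gaubert and MacCaig showed that approximating the volume of a tropical polytope is NP-hard \cite{GM}. In 2022, Yoshida, Miura and Barnhill introduced HAR sampling on the tropical projective torus $\T$ \cite{YMB}. Their main theorem states that their \emph{vertex HAR using extrapolation} samples uniformly from a tropical polytope. The argument given there concerns full-dimensional polytropes, which are classically convex, and it yields no rate (see also Example~\ref{ex:square}). Later work treats the full-dimensional part of a tropical simplex \cite{TML}. In 2023, Barnhill, Yoshida and Miura reached general full-dimensional tropical polytopes by sampling from an enclosing tropical ball and enumerating tropical simplices \cite{BYM}.

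To compare costs, let $\PP$ have $s$ vertices, tropical diameter $R$ and volume $V>0$, and put
\[
\kappa(\PP):=1+\log\frac{R}{V^{1/(e-1)}}.
\]
For fixed $e$, rejection from an enclosing ball needs a number of trials exponential in $\kappa$. Enumeration meets $\binom se$ simplices, or $\binom{s-1}{e-1}$ full-dimensional cells when the vertices are generic \cite[Corollary 25]{DS}. We know of no earlier sampler that avoids both costs, and of no earlier mixing bound for HAR on general tropical polytopes.

Our key ingredient is a change of coordinates, which plays the part that rounding plays for classical HAR. \emph{Blaschke shaking} along the coordinate axes turns $\PP$ into a down-closed set $D$ of the same volume. Every point of $D$ spans a box inside $D$, so the product of its coordinates is at most $V$. This inequality replaces isoperimetry in the analysis. Tropical convexity survives in the sections that arise during the shaking, and this makes the shaking computable. One step of our chain does the following: (1) order the coordinates of $D$, except the last, at random; (2) along each of them in turn, hit the boundary and run to a point of the chord drawn from a power law; (3) accept or reject the whole sweep by a Metropolis--Hastings filter; and (4) draw the last coordinate uniformly and map the point back to $\PP$. We name this sampler \emph{HAR with shaking}. Our main result is the following.

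\begin{theorem*}
Let $e\ge3$, let $\PP\subset\T$ be compact and tropically convex with positive volume, and let $\lambda\ge\kappa(\PP)$. From every initial point, HAR with shaking (Algorithm~\ref{alg:main}) is within total variation distance $\varepsilon$ of the uniform distribution on $\PP$ after
\[
\lceil 3\,(6\lambda)^{e-2}\log(1/\varepsilon)\rceil
\]
steps, and the exponent $e-2$ cannot be lowered. If $\PP$ is a tropical polytope given by $s$ vertices and $e$ is fixed, each step takes $s(\log s)^{O(1)}$ operations.
\end{theorem*}

We then show that on a polytrope a simpler chain on $D$ mixes in $O(e^4\log^2e)$ steps, whatever the shape (Theorem~\ref{thm:polytrope}). For integer vertices in $[0,W]^e$ we sample \emph{exactly}, from a tropical polytope of any dimension, in expected time $s\,(C\log(eW))^{2e-2}$ (Theorem~\ref{thm:exact}). Under the randomized Exponential Time Hypothesis this exponent is optimal up to a constant factor among algorithms polynomial in $s$ (Theorem~\ref{thm:hard}).

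Several of our tools are known. Shaking goes back to Blaschke; see \cite{CCG}. Freyer and Lucas used it to turn convex bodies into anti-blocking bodies \cite{FL}, and Konoike, Miyashita and Tani applied it to alcoved polytopes and their lattice points \cite{KMT}. Stanley's transfer map \cite{Stanley} is a relative. We compute the shaking by Megiddo's parametric search \cite{Megiddo} and by a nested bisection of the kind used for fixed points \cite{DQY,FGMS}.

Section~\ref{sec:basics} collects the facts on tropical convexity that we need. Section~\ref{sec:har} constructs and analyzes the chain, and Section~\ref{sec:exact} gives the exact sampler. Section~\ref{sec:limits} proves the lower bounds. The main theorem is the combination of Theorem~\ref{thm:mix} and Propositions~\ref{prop:cost} and~\ref{prop:sharp}.

\section{Basics of Tropical Convexity}\label{sec:basics}

We put $n:=e-1$ and number the coordinates $0,\dots,n$. Unless we say otherwise, a point of $\R^{k+1}\!/\R\one$ is represented with $x_0=0$. This identifies $\R^{k+1}\!/\R\one$ with $\R^k$ and defines volume. The $i$-th unit vector is $\one_i$, and $\pr$ deletes the last coordinate. The letter $G$ stands for $\R$ or $\Z$, and $C$ for absolute constants. Arithmetic operations, powers, comparisons and uniform random draws have unit cost. For background see \cite{DS}.

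\begin{definition}[Tropical Convexity]
Write $a\odot x\oplus b\odot y$ for the point with coordinates $\max\{a+x_i,b+y_i\}$. A set $K\subset G^k$ is \emph{tropically convex} if it contains this point whenever $x,y\in K$ and $a,b\in G$. The \emph{tropical polytope} $\tconv(v^1,\dots,v^s)$ consists of the points $\bigoplus_l a_l\odot v^l$ with $a_l\in\R$. A \emph{polytrope} is a classically convex tropical polytope.
\end{definition}

\begin{definition}[Tropical Metric]
We set $d_{\rm tr}(x,y):=\max_i(x_i-y_i)-\min_i(x_i-y_i)$. Diameters are taken in this metric.
\end{definition}

On a set of diameter $R$ each coordinate varies by at most $R$. Hence $V\le R^n$ and $\kappa\ge1$.

\begin{lemma}\label{lm:closure}
\begin{enumerate}
\item Translations, intersections and deletions of coordinates preserve tropical convexity.
\item A line parallel to a coordinate axis meets a tropically convex set in an interval of $G$.
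\item If $D\subset\R^n$ is a finite union of boxes $\prod_i[0,c_i]$, then $-D$ is a tropical polytope.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is immediate from the definition. For part 2, if $0\le r\le t$ then $x\oplus(r-t)\odot(x+t\one_i)=x+r\one_i$. For part 3, let $x,y\in-D$ and $b\le0$. The point $x\oplus b\odot y$ lies coordinatewise between $x$ and $0$, so $-D$ is tropically convex. The box $\prod_i[-c_i,0]$ is generated by $-c$ and the points $-c+c_i\one_i$. Thus $-D$ is generated by finitely many points.
\end{proof}

\begin{definition}[Sectors and Separators]
For $y\in G^k$ and $0\le i\le k$, the $i$-th \emph{sector} at $y$ is
\[
S_i(y):=\{z : z_i-y_i\ge z_j-y_j\text{ for all }0\le j\le k\}.
\]
A \emph{separator} for $K\subset G^k$ is a procedure that, given $y$, answers ``yes'' if $y\in K$ and otherwise returns an index $i$ with $S_i(y)\cap K=\emptyset$. A procedure with real inputs is \emph{linear of depth $q$} if it learns about its inputs only from the signs of at most $q$ affine functions of them, each chosen according to the earlier signs.
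\end{definition}

The first assertion of the next lemma is the tropical Farkas lemma of \cite{DS}.

\begin{lemma}\label{lm:farkas}
Let $\PP=\tconv(v^1,\dots,v^s)$ with $s\ge2$. Then $y\in\PP$ if and only if every sector at $y$ contains a vertex. Moreover, $\PP$ has a separator that takes $O(se^2)$ operations. After $O(e^2s\log s)$ preliminary operations it is linear of depth $O(e^2\log s)$.
\end{lemma}
\begin{proof}
If $v^{l(i)}\in S_i(y)$ for every $i$, then $y=\bigoplus_i(y_i-v_i^{l(i)})\odot v^{l(i)}\in\PP$. Conversely, suppose $z=\bigoplus_la_l\odot v^l$ lies in $S_i(y)$, and choose $l$ with $z_i=a_l+v^l_i$. For all $j$,
\[
a_l+v^l_i-y_i\ge z_j-y_j\ge a_l+v^l_j-y_j,
\]
so $v^l\in S_i(y)$. Hence a sector without vertices misses $\PP$. Since $y\in S_i(y)$, this proves the equivalence and gives the separator. For the last claim, sort the numbers $v^l_i-v^l_j$ for each pair $i,j$ and locate $y_i-y_j$ among them by bisection. These positions determine which vertices lie in which sectors.
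\end{proof}

\section{Sampling from a Tropically Convex Body}\label{sec:har}

\subsection{Sampling along Segments in the Polytope}

Two examples explain why we change coordinates. The first shows that uniform sampling on extrapolated segments needs a correction even for a polytrope.

\begin{example}\label{ex:square}
The points $(0,0,0)$, $(0,1,0)$, $(0,0,1)$ generate the unit square. Algorithms 7 and 8 in the September 2022 version of \cite{YMB} choose a vertex, project the current point onto the hull of the other two, and sample by tropical length on the tropical segment from the vertex to the projection. Take the vertex $(0,0,0)$ and the point $(0,a,b)$ with $a>b$. The projection is $(0,1,1-a+b)$. The segment has length $1$, and its piece from $(0,0,0)$ to $(0,a-b,0)$ lies on the boundary. From a uniform point, one step therefore lands on the boundary with probability at least $\frac13\mathbb E|a-b|=\frac19$. So the uniform distribution is not stationary for the algorithms as printed there.
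\end{example}

A natural repair is to use one straight piece of a tropical segment at a time. Such pieces are parallel to $0/1$ vectors, and the resulting chains can be slow.

\begin{example}\label{ex:slow}
Fix $n=2k\ge4$. For large $M$ let
\[
A=[-M,0]^k\times[-1,0]^k,\qquad A'=[-1,0]^k\times[-M,0]^k.
\]
By Lemma~\ref{lm:closure}, $\PP=A\cup A'$ is a tropical polytope, and $\kappa(\PP)=O(\log M)$. Consider a chain that preserves the uniform distribution and moves along straight segments in $\PP$ parallel to $0/1$ vectors. A move out of $A$ passes through the unit cube $A\cap A'$, so it starts in a fixed set of volume $O(M)$. If the chain starts uniformly in $A$, its density is always at most $M^{-k}$. It therefore leaves $A$ within $I$ steps with probability $O(IM^{1-k})$, and it needs $\Omega(M^{k-1})$ steps to mix. Our sampler needs $O((\log M)^{2k-1})$ steps.
\end{example}

\subsection{Shaking a Tropically Convex Set}

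A set $D\subset G^n_{\ge0}$ is a \emph{down-set} if $u'\in D$ whenever $u\in D$, $u'\in G^n$ and $0\le u'\le u$.

\begin{definition}[Shaking]\label{def:shake}
Let $K\subset G^n$ be compact and tropically convex. For $u\in G^n_{\ge0}$ put $K_n(u):=K$ and, for $k=n,\dots,1$,
\[
J_k(u):=K_k(u)\cap\bigl(K_k(u)-u_k\one_k\bigr),\qquad K_{k-1}(u):=\pr J_k(u).
\]
Here $G^0$ is a single point. The \emph{shaking} of $K$ is $D:=\{u:K_0(u)\ne\emptyset\}$. For $u\in D$ define $x=\Psi(u)$ successively by
\[
x_k:=\max\{\xi:(x_1,\dots,x_{k-1},\xi)\in J_k(u)\},\qquad k=1,\dots,n.
\]
\end{definition}

The sets $K_k(u)$ and $J_k(u)$ are compact, and they are tropically convex by Lemma~\ref{lm:closure}. The set $K_k(u)$ depends only on $u_{k+1},\dots,u_n$. The maxima exist because $J_k(u)\subset K_k(u)=\pr J_{k+1}(u)$.

\begin{proposition}\label{prop:shake}
If $K$ has diameter $R$, then $D$ is a compact down-set in $[0,R]^n$. The map $\Psi:D\to K$ is a bijection. For $G=\R$ it preserves volume, and $D$ is classically convex if $K$ is.
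\end{proposition}
\begin{proof}
Let $A_k$ be the set of points $(x_1,\dots,x_k,u_{k+1},\dots,u_n)$ with all $u_j\ge0$ and $(x_1,\dots,x_k)\in K_k(u)$. Then $A_n=K$ and $A_0=D$. The set $A_{k-1}$ is a linear image of
\[
\{(p,t):t\ge0,\ p\in A_k,\ p+t\one_k\in A_k\},
\]
so it inherits compactness and classical convexity from $A_k$.

By Lemma~\ref{lm:closure}, a line parallel to the $k$-th axis either misses both $A_k$ and $A_{k-1}$, or meets $A_k$ in an interval $[a,b]$ and $A_{k-1}$ in $[0,b-a]$. The reflections $t\mapsto b-t$ on these lines form a bijection $\psi_k:A_{k-1}\to A_k$. For $G=\R$ the endpoint $b$ is an upper semicontinuous function of the line. So $\psi_k$ and its inverse are Borel, and they preserve volume by Fubini's theorem. The corresponding fiber of $J_k(u)$ is $[a,b-u_k]$, whence $\Psi=\psi_n\circ\dots\circ\psi_1$.

Because fibers are intervals, $J_k(u)$ can only grow when $u_k$ decreases or $K_k(u)$ grows. By downward induction, $0\le u'\le u$ implies $K_k(u)\subset K_k(u')$ for all $k$. Thus $D$ is a down-set. Finally, if $u\in D$ then $J_k(u)\neq\emptyset$. So two points of $K$ have $k$-th coordinates that differ by $u_k$, and $u_k\le R$.
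\end{proof}

\subsection{Sampling via HAR with Shaking}

Let $e\ge3$ and let $\PP\subset\R^n$ be compact and tropically convex, with diameter $R$, volume $V>0$ and shaking $D$. Let $B:=\pr D$, so that
\[
D=\{(y,t):y\in B,\ 0\le t\le h(y)\}
\]
for a function $h$. Given $\lambda\ge1$, put $\alpha:=1/\lambda$ and
\[
w(y):=h(y)\prod_{i=1}^{n-1}y_i^{1-\alpha}\qquad(0^0:=1).
\]
In Algorithm~\ref{alg:main}, each $U$ is a fresh uniform random number in $[0,1]$.

\begin{algorithm}[ht]
\caption{HAR Sampling from $\PP$ with Shaking}\label{alg:main}
\begin{algorithmic}
\State {\bf Input:} The set $\PP$, a point $x^0\in\PP$, a number $\lambda\ge1$ and a number of steps $I\ge1$.
\State {\bf Output:} A point of $\PP$.
\State Set $y:=\pr\Psi^{-1}(x^0)$.
\For{$k=1,\dots,I$}
\State Set $z:=y$ and draw a uniformly random order $\sigma$ of $1,\dots,n-1$.
\For{each $i$ in the order $\sigma$}
\State Find the largest value $\ell_i$ of $z_i$ that keeps $z$ in $B$. \Comment{hit}
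\State Set $z_i:=\ell_iU^{\lambda}$. \Comment{run}
\EndFor
\State Set $y:=z$ with probability $\min\{1,w(z)/w(y)\}$, read as $1$ if $w(y)=0$.
\State Set $x^k:=\Psi(y,Uh(y))$.
\EndFor
\State \Return $x^I$.
\end{algorithmic}
\end{algorithm}

We analyze the chain formed by $y$. Its target is the distribution $\mu$ on $B$ with density $h/V$, which is concentrated on
\[
B_+:=\{y\in B:\ h(y)>0\text{ and }y_i>0\text{ for all }i\}.
\]
Let $y\in B$ and $z\in B_+$. Call $(y,z,\sigma)$ \emph{admissible} if we stay in $B$ when we replace the coordinates of $y$ by those of $z$, one at a time, in the order $\sigma$. The chord lengths along this path then satisfy $0<z_i\le\ell_i\le R$. The variable $\ell U^\lambda$ has density $\alpha\xi^{\alpha-1}\ell^{-\alpha}$ on $(0,\ell]$, and $\prod_iz_i^{\alpha-1}=h(z)/w(z)$. Hence, given $\sigma$, the density of proposing and accepting $z\in B_+$ is
\begin{equation}\label{eq:density}
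p_\sigma(y,z)=\alpha^{n-1}\Bigl(\prod_{i=1}^{n-1}\ell_i^{-\alpha}\Bigr)\frac{h(z)}{\max\{w(y),w(z)\}}
\end{equation}
if $(y,z,\sigma)$ is admissible, and zero otherwise. Let $p(y,z)$ be its average over $\sigma$.

\begin{proposition}\label{prop:rev}
The chain on $B$ is reversible with respect to $\mu$.
\end{proposition}
\begin{proof}
From $y\in B_+$ the proposal almost surely has positive coordinates, and it is rejected if $h(z)=0$. So the chain stays in $B_+$. Let $y,z\in B_+$ and let $\bar\sigma$ be the reverse of $\sigma$. The triple $(z,y,\bar\sigma)$ describes the same path as $(y,z,\sigma)$, traversed backwards along the same chords. Thus one is admissible if and only if the other is, and the lengths $\ell_i$ agree. By \eqref{eq:density}, $h(y)p_\sigma(y,z)=h(z)p_{\bar\sigma}(z,y)$. Averaging over $\sigma$ gives detailed balance.
\end{proof}

\begin{proposition}\label{prop:minor}
For every $y\in B$ and $z\in B_+$,
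\[
p(y,z)\ge\Bigl(\frac\alpha2\Bigr)^{n-1}\Bigl(\frac V{R^n}\Bigr)^{\alpha}\,\frac{h(z)}V.
\]
\end{proposition}
\begin{proof}
Suppose $z_i<y_i$ for exactly $j$ indices. The order $\sigma$ lists these indices first with probability $\binom{n-1}j^{-1}\ge2^{-(n-1)}$. The path then descends from $y$ to the coordinatewise minimum of $y$ and $z$, and ascends from there to $z$. It is admissible because $B$ is a down-set.

For any $y'\in B$, the box with corners $0$ and $(y',h(y'))$ lies in $D$, and $\vol D=V$. Therefore
\[
w(y')=h(y')^\alpha\Bigl(h(y')\prod_iy'_i\Bigr)^{1-\alpha}\le R^\alpha V^{1-\alpha}.
\]
Insert this bound for $y$ and for $z$, together with $\ell_i\le R$, into \eqref{eq:density}.
\end{proof}

Propositions~\ref{prop:rev} and~\ref{prop:minor} together give the rate of convergence.

\begin{theorem}\label{thm:mix}
For every $\lambda\ge1$ and every $x^0\in\PP$, the output of Algorithm~\ref{alg:main} is within total variation distance $(1-\delta)^I$ of the uniform distribution on $\PP$, where
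\[
\delta=(2\lambda)^{-(e-2)}\exp\bigl(-(e-1)(\kappa(\PP)-1)/\lambda\bigr).
\]
If $\lambda\ge\kappa(\PP)$, then $1/\delta\le3(6\lambda)^{e-2}$.
\end{theorem}
\begin{proof}
The constant in Proposition~\ref{prop:minor} equals $\delta$. So from every state the law of the next state is at least $\delta\mu$. As in Doeblin's argument, two copies of the chain can be coupled to meet with probability at least $\delta$ at each step. Start one copy from $\mu$, which is stationary by Proposition~\ref{prop:rev}. It follows that after $I$ steps $y$ is within $(1-\delta)^I$ of $\mu$.

If $y$ has law $\mu$, then $(y,Uh(y))$ is uniform on $D$, and its image under $\Psi$ is uniform on $\PP$ by Proposition~\ref{prop:shake}. This last random map does not increase total variation distance. For $\lambda\ge\kappa(\PP)$ the exponential factor is at least $3^{-(e-1)}$.
\end{proof}

\begin{remark}
The volume need not be known. If $\PP$ contains a tropical ball of radius $r$, then $V\ge r^n$ and we may take $\lambda=1+\log(R/r)$.
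\end{remark}

\subsection{Computing the Shaking from the Vertices}

We never construct $D$. Instead we pass a separator through the operations of Definition~\ref{def:shake}. Intersections are easy, and the next lemma handles projections.

\begin{lemma}\label{lm:fiber}
Let $J\subset G^k\cap[-N,N]^k$ be compact, with $N\in G$, and suppose $J$ has a separator. Then $\pr J$ has a separator which, for $y\in\pr J$, also returns $\max\{\xi:(y,\xi)\in J\}$, at the following cost.
\begin{enumerate}
\item If $G=\Z$, it makes at most $\beta:=\lceil\log_2(2N+2)\rceil$ calls to the separator of $J$.
\item If $G=\R$ and the separator of $J$ is linear of depth $q$, it runs that separator at most $q+1$ times and is linear of depth $q(q+2)$. Here $J$ may depend on real parameters, which count as inputs of both procedures.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $y\in G^{k-1}$. Suppose $i<k$ and $\pr z\in S_i(y)$, and take the representative of $z$ with $z_i=y_i$. Then $z_j\le y_j$ for all $j<k$, so
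\begin{equation}\label{eq:dichotomy}
z\in S_i(y,\xi)\ \text{ if }z_k\le\xi,\qquad z\in S_k(y,\xi)\ \text{ if }z_k\ge\xi.
\end{equation}
We keep numbers $a<b$ such that $k$ is a valid answer at $(y,b)$ and we know a valid answer other than $k$ at $(y,a)$. We begin with $b=N+1$ and with $a=-N-1$, where the answer $0$ is valid. To \emph{probe} $c\in(a,b)$ is to call the separator at $(y,c)$, and to set $b:=c$ if it answers $k$ and $a:=c$ otherwise.

Suppose we reach a state in which
\begin{equation}\label{eq:done}
S_k(y,\xi)\cap J=\emptyset\quad\text{for all }\xi\in G\text{ with }\xi>a.
\end{equation}
If the answer at $a$ is ``yes'', then $a$ is the required maximum, since $(y,\xi)\in S_k(y,\xi)$. If it is $i<k$, then $S_i(y)$ misses $\pr J$. Indeed, by \eqref{eq:dichotomy} a point $z\in J$ with $\pr z\in S_i(y)$ would lie in $S_i(y,a)$, or in $S_k(y,z_k)$ with $z_k>a$. In both cases we are done. Note also that $S_k(y,\xi)$ shrinks as $\xi$ grows.

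For $G=\Z$, bisection reaches $b=a+1$, and hence \eqref{eq:done}, in $\beta$ probes.

For $G=\R$ we use parametric search \cite{Megiddo}. Run the separator at $(y,\xi)$ with an unspecified $\xi\in(a,b)$. Sign tests that do not involve $\xi$ are performed directly. Any other test changes sign at one value $\xi=c$, where $c$ is an affine function of the inputs. Compare $c$ with $a$ and $b$, and probe $c$ if $a<c<b$. The sign is now known and constant on $(a,b)$, and the run continues. Each of the at most $q$ tests costs at most one probe and $q+2$ sign tests of affine functions of the inputs.

At the end we have one answer that is valid for all $\xi\in(a,b)$. It is not ``yes'', because $J$ is closed and $(y,b)\notin J$. If it is $k$, then \eqref{eq:done} holds. If it is $i<k$, we return $i$. This is valid: by \eqref{eq:dichotomy}, a point $z\in J$ with $\pr z\in S_i(y)$ would lie in $S_k(y,b)$ if $z_k\ge b$, and in $S_i(y,\xi)$ for some $\xi\in(a,b)$ if $z_k<b$.
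\end{proof}

\begin{proposition}\label{prop:cost}
\begin{enumerate}
\item Let $K\subset\Z^n\cap[-N,N]^n$ be tropically convex. With at most $2(2\beta)^n$ calls to a separator of $K$ we can decide whether $u\in D$ and, if so, compute $\Psi(u)$.
\item Let $e$ be fixed and let $\PP=\tconv(v^1,\dots,v^s)$ have real vertices. The initialization and each step of Algorithm~\ref{alg:main} can be carried out exactly in $s(\log s)^{O(1)}$ operations, where the exponent depends only on $e$.
\end{enumerate}
\end{proposition}
\begin{proof}
A separator for $J_k(u)$ calls that of $K_k(u)$ at $x$ and at $x+u_k\one_k$. It answers ``yes'' if both calls do, and otherwise passes on an index it received. Lemma~\ref{lm:fiber} turns this into a separator for $K_{k-1}(u)$. The separator for $K_0(u)$ decides whether $u\in D$. One run of the separator for $K_{k-1}(u)$ gives the coordinate $x_k$ of $\Psi(u)$. Over $\Z$ the number of calls is at most $\sum_{k=1}^n(2\beta)^{n-k+1}\le2(2\beta)^n$.

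Over $\R$, start from Lemma~\ref{lm:farkas} and regard $u$ as an input. The depths satisfy $q_n=O(\log s)$ and $q_{k-1}\le2q_k(2q_k+2)$. For fixed $e$, every separator therefore has depth $(\log s)^{O(1)}$ and runs the separator of $\PP$ at most $(\log s)^{O(1)}$ times. This computes $\Psi$. To compute $u=\Psi^{-1}(x)$, proceed through $k=n,\dots,1$. The number $x_k+u_k$ is the top of the fiber of $K_k(u)$ over $(x_1,\dots,x_{k-1})$, and Lemma~\ref{lm:fiber} finds it.

Each of $\ell_i$ and $h(y)$ is the endpoint of an axis-parallel chord $[0,\ell]$ of $D$, since $B\times\{0\}\subset D$. As a subset of $\R^1$, such a chord has a separator: answer $0$ if $\xi<0$, ``yes'' if the corresponding point lies in $D$, and $1$ otherwise. One more application of Lemma~\ref{lm:fiber} finds $\ell$.
\end{proof}

\subsection{Sampling from a Polytrope}

For polytropes, the case considered in \cite{YMB}, shaking removes the dependence on the shape entirely. We use coordinate HAR on $D$: a step chooses $i$ uniformly from $1,\dots,n$ and redraws $u_i$ uniformly on its chord. We start it uniformly in $\prod_i[0,\ell^0_i/n]$, where $\ell_i^0:=\max\{\xi:\xi\one_i\in D\}$.

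We use two known results. Let $C_{\rm PI}(K)$ be the Poincar\'e constant of the uniform distribution on a convex body $K\subset\R^n$, $n\ge2$. Klartag proved that $C_{\rm PI}(K)\le C\|\mathrm{Cov}(K)\|_{\rm op}\log n$ \cite{Klartag}. Kook and Vempala proved that if $K$ contains a Euclidean unit ball, then coordinate HAR on $K$ has spectral gap at least $1/(Cn^3C_{\rm PI}(K))$ \cite[Theorem 1.1]{KV}.

\begin{theorem}\label{thm:polytrope}
Let $\PP\subset\T$, $e\ge3$, be a full-dimensional polytrope. After
\[
O\bigl(e^3\log e\,(e\log e+\log(1/\varepsilon))\bigr)
\]
steps of this chain, $\Psi(u)$ is within total variation distance $\varepsilon$ of the uniform distribution on $\PP$. A step takes $O(e^6)$ operations.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:shake}, $D$ is a convex down-set. It contains the average of the points $\ell_i^0\one_i$, hence the initial box, and it lies in $\prod_i[0,\ell_i^0]$. So the initial $\chi^2$-divergence is at most $n^n$.

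The chain commutes with rescaling the axes, so we may assume that $D$ has barycenter $(2,\dots,2)$. Then $D$ contains $[0,2]^n$, and hence a unit ball. The body $D':=\{u:(|u_1|,\dots,|u_n|)\in D\}$ is convex. Its covariance matrix is diagonal, with entries $\mathbb E_Du_i^2\le C(\mathbb E_Du_i)^2=4C$ by the equivalence of moments of log-concave variables. Hence $C_{\rm PI}(D')=O(\log n)$. Restricting to functions that are even in every coordinate gives $C_{\rm PI}(D)\le C_{\rm PI}(D')$. The gap is thus $\Omega(1/(n^3\log n))$. The transition operator is an average of orthogonal projections, so it is positive semidefinite, and the bound on the number of steps follows.

For the cost, write $\PP=\{x:x_i-x_j\le a^n_{ij}\text{ for all }i,j\}$ with $a^n_{ij}=\max_l(v^l_i-v^l_j)$; see \cite{DS,JK}. Eliminating $x_k$ from $J_k(u)$ leaves the condition $a^k_{kk}\ge0$ and the inequalities
\[
x_i-x_j\le a^{k-1}_{ij}:=\min\{a^k_{ij},\ a^k_{ik}+a^k_{kj}-u_k\},\qquad0\le i,j<k.
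\]
So $u\ge0$ lies in $D$ if and only if $a^k_{kk}\ge0$ for $k=0,\dots,n$. In that case $\Psi(u)$ is given by $x_k=\min_{j<k}(x_j+a^k_{kj})-u_k$. The test is linear and takes $O(e^3)$ operations. As in Proposition~\ref{prop:cost}, a chord costs $O(e^3)$ runs of it.
\end{proof}

\section{Exact Sampling from a Tropical Polytope of Any Dimension}\label{sec:exact}

In this section $\PP=\tconv(v^1,\dots,v^s)$ with $v^l\in\{0,\dots,W\}^e$, and $\PP$ may have any dimension $d\ge1$. Rational vertices reduce to this case by scaling.

The hyperplanes $x_i-x_j\in\Z$ cut $\R^n$ into unimodular simplices called \emph{alcoves} \cite{LP}. By a \emph{face} we mean a relatively open simplex of this triangulation. A face of dimension $d$ splits the coordinates into $d+1$ \emph{blocks}, where $i$ and $j$ share a block if $x_i-x_j\in\Z$ on the face. For $S\subset\{0,\dots,n\}$, the projection to $\R^S\!/\R\one$ maps faces onto faces. If $S$ has exactly one element in each block of a face, the projection maps that face affinely and bijectively onto an open alcove.

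The cells of $\PP$ are given by integer bounds on the differences $x_i-x_j$ \cite{DS}, so $\PP$ is a union of faces. The \emph{uniform distribution} on $\PP$ gives the same mass to each of its $d$-dimensional faces and is uniform inside each. It is normalized volume for $d=n$ and normalized tropical length for $d=1$.

\begin{lemma}\label{lm:trial}
Suppose $\PP$ contains $f\ge0$ alcoves. In $s(C\log(eW))^{2n}$ operations we can compute an integer $M$ with $f\le M\le8^nf$. If $M>0$, we can afterwards run trials, at $s(C\log(eW))^n$ operations each, that return every alcove of $\PP$ with probability $1/M$ and otherwise fail.
\end{lemma}
\begin{proof}
Let $e\PP=\tconv(ev^1,\dots,ev^s)$ be the ordinary dilate, and put
\[
K:=\{z\in\Z^n:z+\one_i\in e\PP\text{ for }i=0,\dots,n\}.
\]
This set is tropically convex over $\Z$, and $e$ calls to the separator of $e\PP$ give a separator for it. Call $z$ \emph{central} if $z_0,\dots,z_n$ are distinct modulo $e$. Equivalently, $z/e$ is the barycenter of an alcove. All points $(z+\one_i)/e$ then lie in the closure of that alcove, so each alcove of $\PP$ gives a central point of $K$.

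Conversely, let $z\in K$. For $t\in[0,1]^e$ we have
\[
z+t=\bigoplus_i(t_i-1)\odot(z+\one_i)\in e\PP.
\]
Since $z=z+\frac12\one$ in the torus, $z/e$ is interior to $\PP$. So it lies in the closure of an alcove of $\PP$. Therefore the central points of $K$ correspond bijectively to the alcoves of $\PP$. The $e$-th dilate of a closed alcove has $\binom{2n+1}n\le4^n$ lattice points, so $f\le|K|\le4^nf$.

Put $N=eW$ and $\beta=\lceil\log_2(2N+2)\rceil$. Then $K\subset[-N,N]^n$, and its shaking $D$ lies in $[0,2N]^n$. The integer intervals $[2^j-1,2^{j+1}-2]$ with $0\le j<\beta$ are disjoint and cover $[0,2N]$. Their products are $\beta^n$ boxes. Let $E$ be the union of those boxes whose lowest corner lies in $D$, and let $M:=|E|$. Since $D$ is a down-set, $D\subset E$. For $u\in E$ the point $\lfloor u/2\rfloor$ is at most the lowest corner of the box of $u$, so it lies in $D$. Hence $|K|\le M\le2^n|K|$.

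A trial draws $u$ uniformly from $E$. If $u\in D$ and $\Psi(u)$ is central, it returns the corresponding alcove. Finding $E$ takes $\beta^n$ membership tests, and a trial takes one. Proposition~\ref{prop:cost} and Lemma~\ref{lm:farkas} give the stated costs.
\end{proof}

Let $\PP_S$ be the projection of $\PP$ to $\R^S\!/\R\one$. It is generated by the projected vertices. For $y\in\PP_S$ put
\[
L_S(y):=\bigoplus_{l=1}^s\Bigl(\min_{i\in S}(y_i-v^l_i)\Bigr)\odot v^l.
\]
This point lies in $\PP$. It projects to $y$, because each coefficient is the largest one whose term is at most $y$ on $S$.

\begin{algorithm}[ht]
\caption{Exact Sampling from $\PP$}\label{alg:exact}
\begin{algorithmic}
\State {\bf Input:} Integer vertices $v^1,\dots,v^s$.
\State {\bf Output:} A point of $\PP$.
\State For each $S$ with $|S|\ge2$, compute the number $M_S$ of Lemma~\ref{lm:trial} for $\PP_S$.
\State Set $d:=\max\{|S|-1:M_S>0\}$.
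\Repeat
\State Choose $S$ of size $d+1$ with probability proportional to $M_S$.
\State Run one trial for $\PP_S$.
\State If it returns an alcove, draw $y$ uniformly in it and set $x:=L_S(y)$.
\Until{the trial succeeds and $S$ consists of the least elements of the blocks of $x$.}
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Algorithm~\ref{alg:exact} returns an exactly uniform point of $\PP$. Its preprocessing takes $s(C\log(eW))^{2e-2}$ operations. Each independent sample then takes $s(C\log(eW))^{e-1}$ operations in expectation.
\end{theorem}
\begin{proof}
A projection cannot raise the dimension, and a face of largest dimension projects onto an alcove for a suitable $S$. So the algorithm finds the correct $d$.

Let $|S|=d+1$ and let $y$ lie in an open alcove of $\PP_S$. A face of $\PP$ that meets the fiber over $y$ projects onto this alcove. It therefore has dimension $d$ and meets the fiber in one point. Thus the fiber in $\PP$ is finite. It is also tropically convex, hence connected, so it is the single point $L_S(y)$. Consequently $L_S$ maps each open alcove of $\PP_S$ affinely onto a $d$-dimensional face of $\PP$, and distinct alcoves give distinct faces. If $\PP$ has $f_d$ such faces, then $M_S\le8^nf_d$.

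Each of these faces is accepted for exactly one set $S$ and one alcove of $\PP_S$. One round therefore returns it with probability $1/\sum_{|S|=d+1}M_S$, and the point is uniform inside it. A round succeeds with probability $f_d/\sum_{|S|=d+1}M_S\ge2^{-e}8^{-n}$. The factors $2^e$ and $8^n$ are absorbed by enlarging $C$.
\end{proof}

\begin{remark}
The success frequency of $O(16^e\varepsilon^{-2})$ rounds estimates $f_d$ to relative error $\varepsilon$ with probability $3/4$, by Chebyshev's inequality. For $d=n$ this estimates $\vol\PP=f_n/n!$.
\end{remark}

\section{Computational Limits for Sampling from a Tropical Polytope}\label{sec:limits}

\subsection{Sampling by Hitting the Boundary}

A \emph{hit query} submits a path $\gamma:[0,1]\to\R^n$ and receives $\inf\{t:\gamma(t)\notin\PP\}$, which may be $\infty$. This includes membership tests and finding an endpoint of a classical or tropical chord.

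\begin{proposition}\label{prop:sharp}
Fix $e\ge3$. For every large $\lambda$ there is a family of tropical polytopes, all containing $[-1,0]^n$ and having $\kappa\le\lambda$, with the following property. An algorithm that sees $\PP$ only through $q$ hit queries, and samples within total variation distance $1/4$ on every member, has
\[
q=\Omega\bigl((\lambda/\log\lambda)^{e-2}\bigr).
\]
In particular, Algorithm~\ref{alg:main} needs this many steps on some member.
\end{proposition}
\begin{proof}
Let $T$ be a large integer and $Q=10T^{n-1}$. For $a\in\Z^n_{\ge0}$ put $X_a=\prod_i[0,Q^{a_i}]$. Let $D_0$ be the union of the boxes $X_a$ with $\sum a_i=T-1$. Then $\vol D_0\le T^{n-1}Q^{T-1}=Q^T/10$.

There are $M=\binom{T-1}{n-1}$ positive integer vectors $a$ with $\sum a_i=T$. For each of them put $\PP_a=-(D_0\cup X_a)$, which is a tropical polytope by Lemma~\ref{lm:closure}. We have $\kappa(\PP_a)\le1+\log(2Q^T)=O(T\log T)$, so we can take $T=\Theta(\lambda/\log\lambda)$. The sets
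\[
Y_a:=\PP_a\setminus(-D_0)=-\prod_i(Q^{a_i-1},Q^{a_i}]
\]
are pairwise disjoint, and $Y_a$ carries at least $9/10$ of the volume of $\PP_a$.

Suppose a query has answer $\tau$ on $-D_0$ and larger answers on both $\PP_a$ and $\PP_{a'}$. There is a $t\ge\tau$, below both of these answers, with $\gamma(t)\notin-D_0$. Then $\gamma(t)\in Y_a\cap Y_{a'}$, so $a=a'$.

Now fix the random choices of the algorithm and run it on $-D_0$ for at most $q$ queries. For all but $q$ values of $a$ the run on $\PP_a$ is the same, and its output lies in at most one $Y_a$. So the probability that the output on $\PP_a$ lies in $Y_a$, averaged over $a$, is at most $(q+1)/M$. It must be at least $9/10-1/4$, which gives the bound on $q$.

On these polytopes, induction gives $K_k(u)=\{x:(x,-u_{k+1},\dots,-u_n)\in\PP_a\}$. Thus $D=-\PP_a$ and $\Psi(u)=-u$. Hence $I$ steps of Algorithm~\ref{alg:main}, started at $0$, can be simulated with $nI+1$ hit queries.
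\end{proof}

\subsection{Sampling from a List of Vertices}

An algorithm that reads the vertices is not limited to hit queries, so it needs a separate bound. The NP-hardness in part 1 below is a sampling counterpart of \cite{GM}. As in that paper, we arrange for the part of $\PP$ at the largest scale to dominate the volume, but we use a different reduction. We ask the sampler only to name the alcove that contains its sample.

\begin{theorem}\label{thm:hard}
Suppose an algorithm receives $s$ vertices in $\{0,\dots,W\}^e$ of a full-dimensional tropical polytope and samples from it within total variation distance $1/4$.
\begin{enumerate}
\item If it runs in time polynomial in $e$, $s$ and $\log W$, then $\mathrm{NP}=\mathrm{RP}$.
\item If it runs in time $f(e)\,s^{O(1)}(\log W)^{o(e)}$ for a computable $f$, then the randomized Exponential Time Hypothesis fails.
\end{enumerate}
\end{theorem}
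\begin{proof}
We reduce from finding a $k$-clique in a graph on $\{1,\dots,N\}$, with $N\ge k\ge2$. The Exponential Time Hypothesis excludes time $f(k)N^{o(k)}$ for this problem \cite{CHKX}. The reduction in \cite{CHKX} is deterministic, so the randomized hypothesis excludes randomized algorithms with this running time.

\emph{The polytope.} Split $\{1,\dots,k\}$ into $g\ge2$ groups of size at most $\lceil k/g\rceil$. Let $H_1,\dots,H_m$, with $m=\binom g2$, be the unions of two groups. Let $\mathcal L_a$ be the list of maps $c:H_a\to\{1,\dots,N\}$ that send distinct elements to adjacent nodes. If some list is empty, there is no clique, so assume that none is. Put $Q=4^{k+1}kN^{k+1}$. For $c\in\mathcal L_a$ define a vector $b^c$, indexed by $j\in\{1,\dots,k\}\times\{+,-\}$, by
\[
b^c_{i+}=Q^{c(i)},\quad b^c_{i-}=Q^{N+1-c(i)}\quad(i\in H_a),\qquad b^c_{i\pm}=Q^N\quad(i\notin H_a).
\]
We use $e=m+2k$ coordinates, named $t_a$ and $y_j$. The polytope $\PP$ has two kinds of vertices.
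\begin{itemize}
\item For $c\in\mathcal L_a$, the vertex $v^{a,c}$ has $t_a=1$, all other $t_{a'}=0$, and $y=-b^c$.
\item For each $j$, the vertex $v^j$ has $t=0$, $y_j=0$, and all other $y_{j'}=-Q^N$.
\end{itemize}
After adding $Q^N$ to all entries we may take $W=Q^N+1$, so $\log W=O(kN\log N)$.

\emph{Its shape.} The inequalities
\[
t_a-t_{a'}\le1,\qquad y_j\le t_a,\qquad y_j-y_{j'}\le Q^N
\]
hold at every vertex, and hence on $\PP$. Let $x=(t,y)$ satisfy all of them strictly. Then $v^j$ lies in the sector at $x$ belonging to the coordinate $y_j$, and in no other. The vertex $v^{a,c}$ is not in the sector of $t_{a'}$ for $a'\ne a$. It is in the sector of $t_a$ exactly when
\begin{equation}\label{eq:cover}
t_a-y_j\le b^c_j+1\quad\text{for all }j.
\end{equation}
By Lemma~\ref{lm:farkas}, $x\in\PP$ if and only if for each $a$ some $c\in\mathcal L_a$ satisfies \eqref{eq:cover}.

Substitute $z_j=\min_at_a-y_j$, which preserves volume. Then $t$ ranges over the tropical unit ball of $\R^m\!/\R\one$. For almost every such $t$, the set of $z$ with $x\in\PP$ lies between
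\[
Z^-=\bigcap_a\bigcup_{c\in\mathcal L_a}\prod_j(0,b^c_j]\qquad\text{and}\qquad Z^+=\bigcap_a\bigcup_{c\in\mathcal L_a}\prod_j[0,2b^c_j].
\]
In particular $\PP$ is full-dimensional.

\emph{Decoding.} The rectangles $\Gamma_p=[0,2Q^p]\times[0,2Q^{N+1-p}]$, $1\le p\le N$, have area $4Q^{N+1}$. Two distinct ones meet in area at most $4Q^N$. For $z\in Z^+$, each pair $(z_{i+},z_{i-})$ lies in some $\Gamma_p$. Call $z$ \emph{clean} if each pair lies in only one, say $\Gamma_{p(i)}$. In that case the map $c\in\mathcal L_a$ whose box contains $z$ agrees with $p$ on $H_a$. Any two indices lie in a common $H_a$, so $p(1),\dots,p(k)$ form a clique.

The points of $Z^+$ that are not clean have volume at most
\[
k\cdot N^2\cdot4Q^N\cdot(4NQ^{N+1})^{k-1}=\tfrac14Q^{k(N+1)}.
\]
If the graph has a $k$-clique, then $Z^-$ contains a box of volume $Q^{k(N+1)}$. A uniform point of $\PP$ is then clean with probability at least $3/4$, and the output of the sampler with probability at least $1/2$. Decoding only compares differences of coordinates with integers, so the alcove suffices. We check the decoded clique, so the error is one-sided.

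\emph{Parameters.} For $g=k$ the construction has polynomial size, which proves part 1. For $g=\lceil\sqrt k\,\rceil$ we have $e\le3k$ and $s\le kN^{2g}+2k$. The running time in part 2 then becomes $f'(k)N^{o(k)}$ for a computable $f'$.
\end{proof}

\section{Conclusion}

HAR with shaking samples uniformly from every tropically convex body, with an explicit rate that holds from every initial point. In fixed dimension, its cost on a tropical polytope is nearly linear in the number of vertices and polylogarithmic in the aspect ratio. Shaking also gives a shape-independent polynomial bound on polytropes and exact samples from lower-dimensional tropical polytopes. Section~\ref{sec:limits} shows that, under the randomized Exponential Time Hypothesis, the power of the logarithm must in general grow linearly with the dimension.

Our bounds are theoretical, and we have not run experiments. The power of $\log s$ in Proposition~\ref{prop:cost} grows exponentially with $e$, and it would be useful to reduce it. It is also open whether the exponent $2e-2$ in Theorem~\ref{thm:exact} can be brought down to $e+O(1)$. Finally, the shaking is computed from a separator alone, so it may be useful for tropically convex sets with too many vertices to list, such as bounded parts of the space of ultrametrics.

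\end{document}
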